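# Optimal Regret against the LP Relaxation for Bandits with Non-monotonic Knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar and Kleinberg extended bandits with knapsacks to resources that can be replenished as well as consumed. Their main theorem gives constant regret against a linear programming (LP) relaxation when the outcome distributions are known and the LP satisfies uniqueness and separation assumptions. We remove these assumptions and find the optimal bound. For $m$ resources, our policy has regret $O(\delta^{-1}\min\{L/\varepsilon,\sqrt{TL}\})$. Here $L=1+\ln m$, $\delta$ is the null arm's drift plus the per-round budget, and the margin $\varepsilon$ is positive exactly when the dual optimum is unique. A lower bound matches this in all four parameters. For degenerate instances we define an integer $q\ge2$, the *depth*, and give a policy with regret $O(T^{1/q})$, or $O(\log T)$ if the depth is infinite. The optimal regret is $\Theta(\sqrt T)$ exactly when $q=2$, and each of $T^{1/2},T^{1/3},T^{1/4},\dots$ is the optimal rate of some instance. If the initial budget is fixed and play may be interrupted at a stopping time, then $T^{1/q}$ is the optimal rate of every instance of finite depth.

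## 1 Introduction

In bandits with knapsacks (BwK) [1], each pull of an arm earns a reward and spends resources. Inventories and batteries can also be refilled, so Kumar and Kleinberg [15] let a pull move each budget in either direction. When a budget runs out, the decision-maker idles until it recovers. This is a nontrivial control problem even with known distributions, because small budgets cause idling and large budgets go to waste.

The main result of [15] is a Markov decision process (MDP) policy, `ControlBudget`, whose regret against an LP relaxation does not grow with the horizon $T$. It requires a unique optimal support, a unique set of binding resources, and four separation conditions. The stated bound is
$$O\Big(m\sigma_{\min}^{-1}\big(m\gamma_*^{-3}\ln(1/\gamma_*)+\gamma_*^{-4}\big)\Big),\qquad \gamma_*=\frac{\sigma_{\min}\min\{\delta_{\rm support},\delta_{\rm slack}\}}{4m},\tag{1}$$
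with parameters recalled in Section 2.3. They also show that one degenerate instance has regret $\Theta(\sqrt T)$. This leaves open what the right constant is, and what happens on other degenerate instances.

**Contributions.** Our first policy, `TrackBudget`, has regret at most $25\delta^{-1}\min\{L/\varepsilon,\sqrt{TL}\}$ on every instance. This is minimax optimal up to a universal constant (Theorems 3.1 and 3.2). Under the assumptions of [15] we have $\varepsilon\ge\gamma_*$, so (1) is replaced by $25(1+\ln m)/(\delta\gamma_*)$. When the non-null arms have nonsingular drift covariances, our condition $\varepsilon>0$ is also necessary for constant regret.

Our second policy, `LayerBudget`, has regret $O(T^{1/q})$ on instances of depth $q$, with no logarithmic factor (Theorem 4.1). For a fixed initial budget, we prove a matching lower bound on every instance of finite depth when regret is measured at the worst stopping time. For regret at time $T$, the measure used in [15], we prove it when $q=2$ and on a class that contains every finite depth (Theorem 4.2). Thus infinitely many optimal rates lie between constant and $\sqrt T$.

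**Related Work.** Flajolet and Jaillet [10] and Li, Sun and Ye [16] proved logarithmic learning bounds for BwK. Steering budgets by signed perturbations of the LP comes from [10], and steering them toward decreasing thresholds comes from [15]. We use both ideas.

Later work on replenishment treats unknown distributions. Bernasconi et al. [2] obtain $\tilde O(\sqrt T)$ regret with bandit feedback. Chiefari, Stradi and Marchesi [9] obtain $O(m\sqrt T/\delta)$ when outcomes are seen before acting. In a similar setting, Chen et al. [7] prove $O(\log T)$ regret against hindsight for nondegenerate finite-support instances, and $\Omega(\sqrt T)$ for a degenerate one.

In revenue management, nondegeneracy gives constant regret against the LP [13], and a condition on the dual suffices [6]. Degeneracy can force $\sqrt T$ [5, 8, 18]. Our margin is an $\ell_\infty$ version of the general position gap of Kerimov, Ashlagi and Gurvich [14] and Gupta [11]. The scaling $1/\varepsilon$ is known for dynamic matching [14], where regret is also measured at all times. Controlling a virtual system with negative inventories appears in Nazari and Stolyar [17] and in [11], and [9] pauses its updates during forced idling, as we do.

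Intermediate polynomial rates are known for continuous request distributions [3, 19]. Ours occur with finitely many arms and outcomes, and we know of no earlier analogue of the depth. Its recursive definition resembles facial reduction [4].

## 2 Preliminaries

### 2.1 Model

We use the model of [15]. There are $T$ rounds, a set $\mathcal X$ of $k$ arms, and a set $\mathcal J$ of $m$ resources, each with initial budget $B$. Pulling $x_t$ in round $t$ yields a fresh sample $(r_t,d_t)\in[0,1]\times[-1,1]^m$ from that arm's known distribution. The budget vector becomes $B_t=B_{t-1}+d_t$. Arm $x$ has mean outcome $(\mu^r_x,\mu^d_x)$.

A null arm $x^0$ has zero reward and almost surely nonnegative drifts. It must be pulled whenever some budget is below $1$, so budgets never become negative.

Write $B=\rho T+b$ with $\rho\in[0,1]$ and $b\ge0$. Section 3 is non-asymptotic and takes $\rho=B/T$ and $b=0$, for any $B\le T$. Section 4 fixes $\rho$ and $b$ and lets $T$ grow. Define
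$$\xi_t=d_t+\rho\mathbf 1,\qquad a_x=\mu_x^d+\rho\mathbf 1,\qquad \delta=\min_j a_{x^0,j},\qquad L=1+\ln m,$$
and let $A$ be the matrix with columns $a_x$.

### 2.2 Linear Programming Relaxation

For $\zeta\in\mathbb R^m$ let
$$V(\zeta)=\max\{\mu^r\cdot p:\ Ap\ge\zeta,\ p\text{ a probability vector on }\mathcal X\},\qquad V=V(0).$$
The relaxation of [15] has value $\mathsf{OPT}_{\mathsf{LP}}=V(-\frac bT\mathbf 1)$.

**Definition 2.1 (Regret).** A policy with expected total reward $\mathsf{REW}$ has regret $R_T=T\cdot\mathsf{OPT}_{\mathsf{LP}}-\mathsf{REW}$. The infimum over policies is $R_T^*$.

A *dual optimum* is a vector $\lambda\ge0$ such that $\Delta_x:=V-\mu_x^r-\lambda\cdot a_x\ge0$ for all $x$. One exists by LP duality, and we fix one. Every probability vector $p$ satisfies
$$V-\mu^r\cdot p=\Delta\cdot p+\lambda\cdot Ap.\tag{2}$$
From $\Delta_{x^0}\ge0$ and (2) we get
$$\|\lambda\|_1\le1/\delta,\qquad V(\zeta)\le V-\lambda\cdot\zeta,\qquad 0\le R_T-(TV-\mathsf{REW})\le b/\delta.\tag{3}$$
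Summing (2) up to a stopping time $\tau\le T$ gives
$$\mathbb E\sum_{t\le\tau}(V-r_t)=\mathbb E\sum_{t\le\tau}(\Delta_{x_t}+\lambda\cdot\xi_t).\tag{4}$$

### 2.3 Assumptions

Our only assumption is $\delta>0$. It holds in [15], where the null arm has positive drift. It also holds without any replenishment if $\rho>0$.

**Definition 2.2 (Margin).** The margin is the largest $\varepsilon\in[0,1]$ such that $V(\cdot)$ is finite and affine on $[-\varepsilon,\varepsilon]^m$.

The function $V(\cdot)$ is concave, piecewise linear, and finite near $0$. Its supergradients at $0$ are the negatives of the dual optima. Hence $\varepsilon>0$ if and only if the dual optimum is unique.

The assumptions of [15] include the following. The LP solution $p^*$ has support $X^*$ and binding resources $J^*$. The square matrix consisting of the drifts of $X^*$ on $J^*$ and a row of ones has least singular value $\sigma_{\min}\in(0,1)$. Also $p_x^*\ge\delta_{\rm support}$ on $X^*$, and each resource outside $J^*$ has drift at least $\delta_{\rm slack}$ under $p^*$.

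**Lemma 2.1.** *Under these assumptions, with $\rho=B/T$, we have $\varepsilon\ge\gamma_*$.*

## 3 MDP Policy with Optimal Constant Regret

We describe our policies through *rules*. A rule chooses arms step by step from its own past outcomes and ignores the budgets. It is executed as follows. In a round where some budget is below $1$, we make a *forced pull* of $x^0$ and hide the outcome from the rule. In every other round, the rule takes its next step.

For the analysis, generate in advance $T$ steps of the rule and an independent sequence of outcomes for forced pulls. The actual run interleaves prefixes of these two sequences. Let $U_t$ be the sum of $\xi$ over the first $t$ steps of the rule. Let $D=\max_{0\le t\le T,\,j}(-U_{t,j})$ be the rule's *deficit*, and let $N$ be the number of forced pulls.

> **Algorithm 1: `TrackBudget`**
>
> Set $\gamma=\varepsilon$ if $\varepsilon\ge\sqrt{L/T}$, and $\gamma=0$ otherwise. After $t$ steps:
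> 1. Set the threshold $h_t=\gamma(T-t)/2$.
> 2. For each $j$, set $\sigma_j=+1$ if $U_{t,j}\le h_t$, and $\sigma_j=-1$ otherwise.
> 3. Sample the next arm from an optimal solution of $V(\gamma\sigma)$.

**Theorem 3.1.** *For every instance, every $T$ and every $B\le T$, `TrackBudget` satisfies*
$$R_T\le\frac{25}{\delta}\min\Big\{\frac L\varepsilon,\sqrt{TL}\Big\}.$$

The theorem rests on three lemmas. We give the idea after each one, and full proofs in Appendix A.

**Lemma 3.1.** *For every rule, $\mathbb E N\le(2\,\mathbb ED+4\ln m+8)/\delta$.*

The rule never sees what forced pulls add, so it never spends it. Once they have added $1+D$ to every resource, no further pull is forced.

**Lemma 3.2.** *If $\gamma>0$, then $\mathbb ED\le2(1+\ln 5m)/\gamma$. If $\gamma=0$, then $\mathbb ED\le\sqrt{2TL}$.*

An exponential potential of $-U_{t,j}$ can grow in expectation only above the threshold. With a linear threshold, the total growth is a convergent geometric series.

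**Lemma 3.3.** *The expected reward of $T$ steps of the rule is at least $TV-6/(\gamma\delta)$ if $\gamma>0$, and equals $TV$ if $\gamma=0$.*

The loss is the dual value of $U_T$, and each resource with a positive price is pulled down toward the threshold.

Theorem 3.1, combined with the trivial bound $R_T\le T$, cannot be improved.

**Theorem 3.2.** *There is a universal $c>0$ with the following property. For all $m\ge1$, $\varepsilon\in[0,\frac12]$, $\delta\in(0,1]$ and $T\ge128L$, some two-arm instance with $B=0$, null drift $\delta$ and margin at least $\varepsilon$ has*
$$R_T^*\ge c\min\Big\{T,\ \frac L{\delta\varepsilon},\ \frac{\sqrt{TL}}\delta\Big\}.$$

In particular, a dependence on $\delta$ is necessary, although (1) does not display one. If $\delta\ge\gamma_*$, Theorem 3.1 gives $O(L\gamma_*^{-2})$, whereas (1) contains the term $m\sigma_{\min}^{-1}\gamma_*^{-4}$.

## 4 MDP Policy for Degenerate Instances

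When $\varepsilon=0$, the rate $\sqrt T$ is tight only in the worst case. We now study individual instances. In this section, constants may depend on the outcome distributions, $\rho$ and $b$, but not on $T$.

### 4.1 Additional Notation and Preliminaries

**Definition 4.1 (Interruptible regret).** Let $\bar R_T=\sup_\tau\mathbb E\sum_{t\le\tau}(V-r_t)$, where $\tau$ ranges over stopping times with $0\le\tau\le T$.

By (3), $R_T\le\bar R_T+b/\delta$, so upper bounds on $\bar R_T$ carry over to $R_T$.

We define polytopes $P_0\supseteq P_1\supseteq\cdots$. Let $P_0$ be the feasible set and $P_1$ the optimal set of $V(0)$. Given $P_\ell$, let
$$X_\ell=\{x:p_x>0\text{ for some }p\in P_\ell\},\qquad J_\ell=\{j:(Ap)_j=0\text{ for all }p\in P_\ell\},$$
$$E_\ell=\{w\in\mathbb R^m:w_j=0\ \ \forall j\notin J_\ell\},\qquad H_\ell=\{w\in E_\ell:w\cdot a_x=0\ \ \forall x\in X_\ell\}.$$
Thus $H_\ell$ consists of the combinations of tight resources that the arms in $X_\ell$ cannot steer.

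Set $F_1=\emptyset$. For $\ell\ge2$, let $F_\ell$ be the set of arms under which $\Pr[w\cdot\xi\ne0]>0$ for some
$$w\in E_u\cap H_v,\qquad 1\le u\le v,\qquad u+v\le\ell.$$
Then set $P_\ell=\{p\in P_1:p_x=0\ \forall x\in F_\ell\}$.

**Definition 4.2 (Depth).** The depth is $q=\min\{\ell:P_\ell=\emptyset\}\in\{2,3,\dots,\infty\}$.

The intuition is as follows. With regret $R$, arms outside $X_\ell$ can be pulled about $R^\ell$ times, and budgets in $J_\ell$ can reach about $R^\ell$. A direction in $E_u\cap H_v$ therefore has room $R^u$ and receives $R^v$ corrections. Each correction absorbs about $R^u$ noisy steps, so the direction tolerates $R^{u+v}$ of them.

The depth depends only on the mean outcomes and drift covariances. The polytope $P_\ell$ can change only when $\ell$ is a sum of two earlier indices of change, counting $1$ as such an index. Each change removes an arm. Hence polynomially many LPs determine $q$.

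A *level-$\ell$ move* is a pair $(p,z)$, where $p$ is a probability vector supported in $X_\ell$ and $z\in\mathbb R^m_{\ge0}$ vanishes on $J_\ell$. It means sampling an arm from $p$ and booking $z$ into a reserve. Its *net drift* is $Ap-z$. If $P_\ell\neq\emptyset$, convexity gives $p^\ell\in P_\ell$ with $p_x^\ell>0$ on $X_\ell$ and $(Ap^\ell)_j>0$ off $J_\ell$. We call $(p^\ell,Ap^\ell)$ the *neutral move* of level $\ell$.

**Lemma 4.1.** *If $P_\ell\ne\emptyset$ and $g\perp H_\ell$, then for all small $\eta>0$ some level-$\ell$ move has net drift $\eta g$.*

Suppose $q<\infty$. Since $\delta>0$, we have $J_0=\emptyset$. Thus $E_0\subseteq\dots\subseteq E_q$ and $H_0\subseteq\dots\subseteq H_q$ both run from $\{0\}$ to $\mathbb R^m$. Any two chains of subspaces have a common adapted basis (the Bruhat decomposition). So there is a basis $w_1,\dots,w_m$ with labels $u_i,v_i\in\{1,\dots,q\}$ such that
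$$E_\ell=\operatorname{span}\{w_i:u_i\le\ell\},\qquad H_\ell=\operatorname{span}\{w_i:v_i\le\ell\}.$$
We have $u_i\le v_i$ because $H_\ell\subseteq E_\ell$.

The dual basis satisfies $w_i^*\perp H_{v_i-1}$. By Lemma 4.1 we can fix $\eta>0$ and, for each $i$, level-$(v_i-1)$ moves with net drifts $\pm\eta w_i^*$. Finally, let $\ell_j=\min\{\ell:j\in J_\ell\}$.

### 4.2 Policy and Regret Analysis

The rule keeps an error vector $Y_t$ near a growing box. It increases the rate of corrections as $Y_t$ approaches a wall. We use the convention $\operatorname{sgn}(0)=1$.

> **Algorithm 2: `LayerBudget`** (for $q<\infty$)
>
> Fix a large constant $K$ and then a small constant $\alpha\in(0,1]$. Set $Y_0=0$. After $t$ steps:
> 1. Set $S_t=(1+\alpha t)^{1/q}$, $\ y_{t,i}=w_i\cdot Y_t/K$, and $s_t=\min_i\max\{1,S_t^{u_i}-|y_{t,i}|\}^{1/u_i}$.
> 2. Form the following convex combination $(p_t,z_t)$ of moves.
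>    - For each $i$, put weight $s_t^{v_i-q}/(m+q)$ on the move with net drift $-\eta\operatorname{sgn}(y_{t,i})w_i^*$.
>    - For $0\le\ell\le q-2$, put weight $s_t^{\ell+1-q}/(m+q)$ on the neutral move of level $\ell$.
>    - Put the remaining weight on the neutral move of level $q-1$.
> 3. Sample an arm from $p_t$, observe its $\xi$, and set $Y_{t+1}=Y_t+\xi-z_t$.

Note that $1\le s_t\le S_t$, so the remaining weight is at least $1/(m+q)$. The rule does not use $T$. For $q=\infty$ we use a simpler rule, given in Appendix B.5.

**Theorem 4.1.** *On every instance, `LayerBudget` has $\bar R_T=O(T^{1/q})$ if $q<\infty$, and $\bar R_T=O(\log T)$ if $q=\infty$. The same bounds hold for $R_T$.*

The proofs for this section are in Appendix B. The finite case follows from the next three lemmas. We write $\mathbb E_t$ for expectation given the first $t$ steps.

**Lemma 4.2.** *There are constants $C,c>0$, independent of $K$ and $\alpha$, such that:*

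1. $\mathbb E_t[w_i\cdot(Y_{t+1}-Y_t)]=-\frac\eta{m+q}\operatorname{sgn}(y_{t,i})\,s_t^{v_i-q}$;
2. $\mathbb E_t[(w_i\cdot(Y_{t+1}-Y_t))^2]\le Cs_t^{u_i+v_i-q}$;
3. $z_{t,j}\ge c\,s_t^{\ell_j-q}$;
4. $\Delta\cdot p_t+\lambda\cdot z_t\le Cs_t^{1-q}$.

Part 2 is where the definition of $F_\ell$ enters. Together with part 1, it says that variance divided by drift is $O(s_t^{u_i})$, which is at most of the order of the distance to the wall.

**Lemma 4.3.** *Let $\Xi=\max_{t\le T,\,i}(|y_{t,i}|-S_t^{u_i})_+$. Then $\mathbb E\sum_{t<T}s_t^{1-q}=O(T^{1/q})$ and $\mathbb E\,\Xi=O(\log T)$.*

A single barrier potential controls both the cost of the corrections and the overshoot $\Xi$.

**Lemma 4.4.** *On every sample path, $|Y_{t,j}|=O(S_t^{\ell_j}+\Xi)$ for all $t\le T$, and $D=O(1+\Xi)$.*

For small $\alpha$, the reserve grows faster than the box.

### 4.3 Lower Bounds

**Theorem 4.2.**

*(a) If $q=2$, then $R_T^*=\Omega(\sqrt T)$.*

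*(b) If $\rho=0$ and $q<\infty$, then every policy, even one that knows $T$, has $\bar R_T=\Omega(T^{1/q})$. If in addition $V=\max_x\mu_x^r$, then $R_T^*=\Omega(T^{1/q})$.*

Part (a) is a moment argument in the spirit of [15, Appendix B]. Part (b) makes the intuition of Section 4.1 rigorous by induction on $\ell$.

**Corollary 4.1.**

*(a) $R_T^*=\Theta(\sqrt T)$ if $q=2$, and $R_T^*=O(T^{1/3})$ otherwise.*

*(b) Suppose $V>0$ and every non-null arm has a nonsingular drift covariance matrix. Then $R_T^*=O(1)$ if the dual optimum is unique, and $R_T^*=\Theta(\sqrt T)$ otherwise.*

*(c) For every integer $q\ge2$, some instance has $R_T^*=\Theta(T^{1/q})$. Some instance of infinite depth has $R_T^*=\Theta(\log T)$.*

## 5 Conclusion

We found the optimal form of the constant-regret theorem of [15], under the sole condition that the dual optimum is unique. We also showed that degenerate instances realize every rate $T^{1/q}$.

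Two gaps remain. For $3\le q<\infty$, we prove that $T^{1/q}$ is the order of $R_T^*$ only when $\rho=0$ and $V=\max_x\mu^r_x$; on other instances, a policy judged only at time $T$ may do better. For infinite depth with several dual optima, we do not characterize when the logarithm is needed. Extending the results to unknown distributions is a further question.

## A Proofs for Sections 2 and 3

We use Ville's inequality in the following form. Suppose $\Phi_t\ge0$ and $\mathbb E_t\Phi_{t+1}\le\Phi_t+c_t$, where $\Phi_0$ and the $c_t\ge0$ are deterministic. Then $\Phi_t+\sum_{t\le t'<T}c_{t'}$ is a nonnegative supermartingale, so
$$\Pr\Big[\max_{t\le T}\Phi_t\ge z\Big]\le\frac{\Phi_0+\sum_{t<T}c_t}z.\tag{5}$$

### A.1 Proof of Lemma 2.1

Let $\|\zeta\|_\infty\le\gamma_*$. Define $p$, supported on $X^*$, by $\sum_xp_x=1$ and $(Ap)_j=\zeta_j$ for $j\in J^*$. Then
$$\|p-p^*\|_1\le\sqrt{m+1}\cdot\frac{\sqrt m\,\gamma_*}{\sigma_{\min}}\le\tfrac12\min\{\delta_{\rm support},\delta_{\rm slack}\}.$$
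Hence $p\ge0$, and $(Ap)_j\ge\delta_{\rm slack}/2\ge\zeta_j$ for $j\notin J^*$.

By complementary slackness, $\Delta$ vanishes on $X^*$ and $\lambda$ vanishes off $J^*$. So (2) gives $\mu^r\cdot p=V-\lambda\cdot\zeta$. With (3), this shows $V(\zeta)=V-\lambda\cdot\zeta$. ∎

### A.2 Proof of Lemma 3.1

Let $W_n$ be the sum of $\xi$ over the first $n$ outcomes generated for forced pulls. This sequence is independent of $D$. After $t$ steps of the rule and $n$ forced pulls, the budget vector is
$$(b+\rho(T-t-n))\mathbf 1+U_t+W_n\ge W_n-D\mathbf 1.$$
So $N>n$ implies $W_{n,j}<1+D$ for some $j$.

The increments of $W_{n,j}$ lie in $[0,2]$ and have mean at least $\delta$. On that interval, $e^{-z/2}\le1-z/4$. Markov's inequality and a union bound give
$$\Pr[N>n\mid D]\le\min\Big\{1,\exp\Big(\ln m+\frac{1+D}2-\frac{n\delta}4\Big)\Big\}.$$
Summing over $n\ge0$ gives $\mathbb E[N\mid D]\le1+\frac4\delta\big(\ln m+\frac{1+D}2+1\big)$. The lemma follows since $\delta\le2$. ∎

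### A.3 Proof of Lemma 3.2

Fix $j$. Each increment $X$ of $U_{t,j}$ lies in an interval of length $2$, so Hoeffding's lemma gives
$$\mathbb E_te^{\theta X}\le\exp(\theta\,\mathbb E_tX+\theta^2/2)\qquad(\theta\in\mathbb R).\tag{6}$$
The rule ensures $\mathbb E_tX\ge\gamma\sigma_j$.

Suppose $\gamma>0$, and let $\Phi_t=e^{-\gamma U_{t,j}/2}$. If $U_{t,j}\le h_t$, then (6) gives $\mathbb E_t\Phi_{t+1}\le\Phi_t$. Otherwise $\Phi_t\le e^{-\gamma^2(T-t)/4}$ and $\mathbb E_t\Phi_{t+1}\le e^{5\gamma^2/8}\Phi_t\le(1+\gamma^2)\Phi_t$. So (5) applies with $c_t=\gamma^2e^{-\gamma^2(T-t)/4}$, and $\sum_{t<T} c_t\le4$. A union bound gives $\Pr[D\ge z]\le5me^{-\gamma z/2}$. Integrating the minimum of this bound and $1$ proves the first claim.

Suppose $\gamma=0$. Then $\exp(-\theta U_{t,j}-\theta^2t/2)$ is a supermartingale for $\theta\ge0$. Taking $\theta=z/T$ gives $\Pr[D\ge z]\le me^{-z^2/(2T)}$. Hence $\mathbb ED^2\le2TL$. ∎

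### A.4 Proof of Lemma 3.3

On $[-\varepsilon,\varepsilon]^m$, the affine function $V(\zeta)$ lies below $V-\lambda\cdot\zeta$ and agrees with it at the center. The two therefore coincide there. By (2), the distribution $p$ chosen by the rule satisfies
$$\Delta\cdot p+\lambda\cdot(Ap-\gamma\sigma)=0.$$
All terms are nonnegative. Hence $\Delta\cdot p=0$, and $(Ap)_j=\gamma\sigma_j$ whenever $\lambda_j>0$. The expected reward of $T$ steps is thus $TV-\lambda\cdot\mathbb EU_T$, which equals $TV$ if $\gamma=0$.

Suppose $\gamma>0$ and $\lambda_j>0$, and let $\Phi_t=e^{\gamma(U_{t,j}-h_t)/2}$. We apply (6) in two cases.

- If $U_{t,j}>h_t$, then $U_{t,j}-h_t$ has drift $-\gamma/2$. So $\mathbb E_t\Phi_{t+1}\le e^{-\gamma^2/8}\Phi_t\le(1-\gamma^2/9)\Phi_t$.
- Otherwise $\Phi_t\le1$ and the drift is $3\gamma/2$. So $\mathbb E_t\Phi_{t+1}\le e^{7\gamma^2/8}\Phi_t\le\Phi_t+3\gamma^2/2$.

In both cases $\mathbb E_t\Phi_{t+1}\le(1-\gamma^2/9)\Phi_t+2\gamma^2$. Since $\Phi_0\le1$, induction gives $\mathbb E\Phi_T\le18$. As $h_T=0$, Jensen's inequality gives $\mathbb EU_{T,j}\le2\ln(18)/\gamma\le6/\gamma$. Now use $\|\lambda\|_1\le1/\delta$. ∎

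### A.5 Proof of Theorem 3.1

The actual run omits only the last $N$ steps of the rule, each worth at most $1$. If $\gamma=\varepsilon>0$, the three lemmas give
$$\delta R_T\le\frac6\varepsilon+\frac{4(1+\ln5m)}\varepsilon+4\ln m+8\le\frac{25L}\varepsilon.$$
If $\gamma=0$ and $T\ge L$, they give $\delta R_T\le2\sqrt{2TL}+8L\le11\sqrt{TL}$. If $T<L$, then $\delta R_T\le2T\le2\sqrt{TL}$. The choice of $\gamma$ selects the smaller of $L/\varepsilon$ and $\sqrt{TL}$. ∎

### A.6 Proof of Theorem 3.2

The null arm has deterministic drift $\delta\mathbf 1$. The other arm has reward $1$, and its $m$ drifts are independent signs with mean $\varepsilon$. Then $V(\zeta)=1$ on $[-\varepsilon,\varepsilon]^m$, and the regret is the expected number of null pulls. Set
$$\Lambda=8+\frac{\ln m}{24},\qquad\theta=\max\{\varepsilon,2\sqrt{\Lambda/T}\}\le\tfrac12,\qquad n=\lceil\Lambda/\theta^2\rceil\le2\Lambda/\theta^2\le T/2.$$

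Generate the outcomes of the non-null arm in advance. Let $\mathcal E_j$ be the event that its first $n$ drifts for resource $j$ sum to at most $-\theta n/2$. Let $Q$ be the law of $n$ independent signs with mean $-\theta$. Chebyshev's inequality gives $Q(\mathcal E_j)\ge1-4/(\theta^2n)\ge\frac12$. Bounding each one-step divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(Q\,\|\Pr)\le n\frac{(\theta+\varepsilon)^2}{1-\varepsilon^2}\le12\Lambda.$$
By data processing, $Q(\mathcal E_j)\ln(1/\Pr[\mathcal E_j])\le12\Lambda+\ln2$. Hence $\Pr[\mathcal E_j]\ge e^{-192}/(4m)$.

The events $\mathcal E_j$ are independent, so one of them occurs with probability at least a universal constant. Suppose one does. If the policy pulls the non-null arm fewer than $n$ times, it makes at least $T/2$ null pulls. Otherwise, since budgets stay nonnegative, the number of null pulls is at least
$$\frac{\theta n}{2\delta}\ge\frac1\delta\min\Big\{\frac\Lambda{2\varepsilon},\frac{\sqrt{\Lambda T}}4\Big\}.$$
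Finally, $\Lambda\ge L/24$. ∎

## B Proofs for Section 4

By (2), every dual optimum has $\Delta_x=0$ on $X_1$ and $\lambda_j=0$ off $J_1$.

### B.1 Proof of Lemma 4.1

The space $H_\ell^\perp$ is spanned by the $a_x$ with $x\in X_\ell$ and the unit vectors $e_j$ with $j\notin J_\ell$. Write $g=A\pi-z'$, with $\pi$ supported in $X_\ell$ and $z'$ vanishing on $J_\ell$.

For small $\theta>0$, the pair $(p^\ell+\theta\pi,\ Ap^\ell+\theta z')$ is nonnegative. Dividing it by the total mass of its first component gives a level-$\ell$ move whose net drift is a positive multiple of $g$. Mixing with the neutral move gives every smaller multiple. ∎

### B.2 Proof of Lemma 4.2

Part 1 holds because neutral moves have zero net drift and the bases are dual. For the other parts, write $s=s_t$ and note that
$$\text{for every }\ell\ge1,\text{ the moves of level below }\ell\text{ have total weight at most }s^{\ell-q}.\tag{7}$$
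For $\ell\ge q$ this is trivial. For $\ell<q$, there are at most $m+q$ such moves, each of weight at most $s^{\ell-q}/(m+q)$.

For part 2, recall that $w_i\in E_{u_i}\cap H_{v_i}$. Moves of level at least $u_i+v_i$ use no arm of $F_{u_i+v_i}$, so they give $w_i\cdot\xi=0$ almost surely. By (7), $\mathbb E_t(w_i\cdot\xi)^2\le Cs^{u_i+v_i-q}$. Moves of level at least $u_i$ have $w_i\cdot z=0$, so $|w_i\cdot z_t|\le Cs^{u_i-q}$. Since $s^{2(u_i-q)}\le s^{u_i+v_i-q}$, part 2 follows.

For part 3, the neutral move of level $\ell_j-1$ has $z_j>0$ and weight at least $s^{\ell_j-q}/(m+q)$.

For part 4, moves of level at least $1$ have $\Delta\cdot p=\lambda\cdot z=0$. Apply (7) with $\ell=1$. ∎

### B.3 Proof of Lemma 4.3

**The barrier.** Fix $i$ and $t$, and abbreviate $u=u_i$, $v=v_i$, $y=y_{t,i}$, $S=S_t$, $s=s_t$. Write $\bar z=\max\{1,z\}$. Let $\beta=2q/u-1\ge1$, and define
$$\psi(z)=\begin{cases}z^{-\beta},&z\ge1,\\ e^{\beta(1-z)},&z\le1,\end{cases}\qquad f_t(y)=\psi(S_t^u-y)+\psi(S_t^u+y).$$
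The function $\psi$ is decreasing and continuously differentiable. It satisfies
$$\psi'(z)=-\frac{\beta\psi(z)}{\bar z},\qquad \psi''(z)\le\frac{\beta(\beta+1)\psi(z)}{\bar z^2}\ \ (z\ne1),\qquad\psi(z-1)\le e^\beta\psi(z).$$

Let $G=S^u-|y|$ and $Q=\psi(G)/\bar G$. Then $s^u\le\bar G\le S^u$. Since $u(\beta+1)=2q$ and $u\le v$,
$$\operatorname{sgn}(y)f_t'(y)\ge\beta(Q-S^{-2q}),\qquad f_t(y)\le2\bar GQ\le2S^vQ,\qquad Q\ge\bar G^{-2q/u}.\tag{8}$$
Also, $\max\{1,G-1\}\ge\bar G/2$. Hence $f_t''\le8\beta(\beta+1)e^\beta Q/\bar G$ almost everywhere on $[y-1,y+1]$.

**One step.** Take $K$ large enough that every increment of $y$ is at most $1$ in absolute value. Put $\kappa_i=\eta\beta/((m+q)K)$. Taylor's theorem, (8) and Lemma 4.2 give
$$\mathbb E_tf_t(y_{t+1,i})-f_t(y)\le-\kappa_is^{v-q}(Q-S^{-2q})+\frac{C'}{K^2}s^{u+v-q}\frac Q{\bar G},$$
where $C'$ does not depend on $K$ or $\alpha$. Enlarge $K$ so that $C'/K^2\le\kappa_i/2$ for all $i$. Since $s^u\le\bar G$,
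$$\mathbb E_tf_t(y_{t+1,i})-f_t(y)\le\kappa_is^{v-q}(S^{-2q}-Q/2).\tag{9}$$

**Time weights.** Let $\omega_t=S_t^{2q+1-v}$ and $\Phi_{t,i}=\omega_tf_t(y_{t,i})/\kappa_i$. We have $f_{t+1}\le f_t$ pointwise, and
$$1\le\omega_{t+1}/\omega_t\le(1+\alpha S^{-q})^2\le1+3\alpha S^{-q}\le4.$$
Take $\alpha\le\min_i\kappa_i/24$. Using (8), (9) and $S^{v-q}\le s^{v-q}$, we get
$$\begin{aligned}\mathbb E_t\Phi_{t+1,i}-\Phi_{t,i}&\le\omega_t\Big[\frac{6\alpha}{\kappa_i}S^{v-q}Q+s^{v-q}\Big(4S^{-2q}-\frac Q2\Big)\Big]\\&\le\omega_ts^{v-q}\Big(4S^{-2q}-\frac Q4\Big).\end{aligned}$$
Let $g_i=S/\bar G^{1/u}\ge1$ and $g=\max_ig_i=S/s$. By (8), $Q\ge S^{-2q}g_i^{2q}$. So the last expression is at most
$$S^{1-q}g^{q-v_i}\big(4-g_i^{2q}/4\big).$$

**Summing over directions.** Let $\Phi_t=\sum_i\Phi_{t,i}$. Since $1\le g^{q-v_i}\le g^{q-1}$,
$$\mathbb E_t\Phi_{t+1}-\Phi_t\le S^{1-q}\big(4mg^{q-1}-g^{2q}/4\big)\le S^{1-q}(C''-g^{q-1})=C''S_t^{1-q}-s_t^{1-q},$$
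where $C''$ depends only on $m$ and $q$.

Now $\Phi_0=O(1)$, $\Phi_T\ge0$, and $\sum_{t<T}S_t^{1-q}=O(T^{1/q})$. Summing over $t$ proves the first claim.

If $\Xi\ge z>0$, then $\Phi_t\ge e^z/\max_i\kappa_i$ for some $t\le T$. By (5), $\Pr[\Xi\ge z]=O(T^{1/q}e^{-z})$. This proves the second claim. ∎

### B.4 Proof of Lemma 4.4

The vector $e_j\in E_{\ell_j}$ is a combination of the $w_i$ with $u_i\le\ell_j$. Hence
$$|Y_{t,j}|\le C_1K(S_t^{\ell_j}+\Xi),$$
with $C_1$ independent of $K$ and $\alpha$.

We have $U_t=Y_t+\sum_{t'<t}z_{t'}$. For $t'<t$, Lemma 4.2 and $s_{t'}\le S_t$ give $z_{t',j}\ge cS_t^{\ell_j-q}$. Also,
$$S_t^{\ell_j}=(1+\alpha t)S_t^{\ell_j-q}\le1+\alpha tS_t^{\ell_j-q}.$$
Therefore
$$U_{t,j}\ge(c-\alpha C_1K)\,tS_t^{\ell_j-q}-C_1K(1+\Xi).$$
Taking $\alpha\le c/(C_1K)$ gives $D\le C_1K(1+\Xi)$. ∎

### B.5 Proof of Theorem 4.1

In (4), each forced pull contributes at most $1+2/\delta$. The other rounds form a prefix of the rule's steps, and $U_t=Y_t+\sum_{t'<t}z_{t'}$. Since $\Delta$, $\lambda$ and $z_t$ are nonnegative,
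$$\bar R_T\le\mathbb E\sum_{t<T}(\Delta\cdot p_t+\lambda\cdot z_t)+\mathbb E\max_{t\le T}\lambda\cdot Y_t+(1+2/\delta)\,\mathbb EN.\tag{10}$$

**Finite depth.** The first term is $O(T^{1/q})$ by Lemmas 4.2 and 4.3. Every $j$ with $\lambda_j>0$ has $\ell_j=1$, so the second term is $O(S_T+\mathbb E\Xi)=O(T^{1/q})$ by Lemma 4.4. The third is $O(\log T)$ by Lemmas 3.1, 4.3 and 4.4.

**Infinite depth.** The polytopes stabilize, so $P_\ell=P_{2\ell}\ne\emptyset$ for some $\ell\ge1$. No arm of $X_\ell$ lies in $F_{2\ell}$. Hence $\xi-z\in H_\ell^\perp$ almost surely under every level-$\ell$ move.

Let $g_1,\dots,g_n$ be an orthonormal basis of $H_\ell^\perp$. The rule plays the average of level-$\ell$ moves with net drifts $-\eta\operatorname{sgn}(g_i\cdot Y_t)g_i$, or the neutral move if $n=0$. It updates $Y_t$ as in Algorithm 2, so $Y_t\in H_\ell^\perp$.

Each coordinate $y=g_i\cdot Y_t$ has bounded increments and drift $-\frac\eta n\operatorname{sgn}(y)$. For a small fixed $\theta>0$, the expected increase of $\cosh\theta y$ in one step is therefore at most
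$$-\tfrac{\theta\eta}n|\sinh\theta y|+C\theta^2\cosh\theta y\le C\theta^2.$$
By (5), $\mathbb E\max_{t\le T}\|Y_t\|_\infty=O(\log T)$. Since $z_t\ge0$, the same bound holds for $\mathbb ED$. The first term of (10) vanishes, and the other two are $O(\log T)$. ∎

### B.6 Proof of Theorem 4.2

Let $N_t(X)$ be the number of pulls of arms in $X$ during the first $t$ rounds.

**Part (a).** By strict complementarity for LPs (the Goldman–Tucker theorem), some dual optimum $\lambda$ has $\lambda_j>0$ on $J_1$ and $\Delta_x>0$ off $X_1$. Hence $\lambda+w$ is a dual optimum for every small $w\in H_1$.

For each $x\in F_2$, the vectors $w\in H_1$ with $w\cdot\xi=0$ almost surely under $x$ form a proper subspace. Choose a small $w\in H_1$ outside all of these subspaces. Then $w\cdot\xi$ has positive variance under every arm of $F_2\cap X_1$.

For a dual optimum $\lambda'$ with gaps $\Delta'$, let $\Gamma(\lambda')=\sum_{t\le T}\Delta'_{x_t}+\lambda'\cdot B_T\ge0$. Since $B_T=b\mathbf 1+\sum_t\xi_t$, (3) and (4) give $\mathbb E\Gamma(\lambda')\le R_T+b/\delta$. The martingale $M_T=\sum_{t\le T}w\cdot(\xi_t-a_{x_t})$ satisfies
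$$M_T=\Gamma(\lambda+w)-\Gamma(\lambda)-b\,w\cdot\mathbf 1.$$
Therefore $\mathbb E|M_T|\le2R_T+O(1)$.

Suppose $R_T=o(\sqrt T)$ along some sequence of horizons and policies. Along a subsequence, the expected frequencies of the arms converge to a point of $P_1$. Since $P_2=\emptyset$, this point gives positive mass to $F_2\cap X_1$. So $\mathbb EM_T^2=\Omega(T)$. Azuma's inequality gives $\mathbb EM_T^4=O(T^2)$. By Hölder's inequality,
$$\mathbb E|M_T|\ge\frac{(\mathbb EM_T^2)^{3/2}}{(\mathbb EM_T^4)^{1/2}}=\Omega(\sqrt T),$$
which is a contradiction.

**Part (b).** Here $\xi=d$. Let $R=1+\bar R_T\ge1$. Say that a random variable $Z$ has *order* $\ell$ if for every $\theta>0$ there is a $\Lambda$, independent of $T$ and of the policy, with $\Pr[Z>\Lambda R^\ell]\le\theta$. Define
$$Z_{\ell,t}=N_t(\mathcal X\setminus X_\ell)+\sum_{j\in J_\ell}B_{t,j}.$$
We show by induction that $\max_{t\le T}Z_{\ell,t}$ has order $\ell$ for $1\le\ell\le q$.

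*Step 1: $N_T(F_\ell)$ has order $\ell$.* This is trivial for $\ell=1$. Otherwise fix $x\in F_\ell$, with a witness $w\in E_u\cap H_v$ normalized to $\|w\|_1=1$. Let $\tau$ be the first time at which
$$|w\cdot B_t|>\Lambda R^u\quad\text{or}\quad N_t(\mathcal X\setminus X_v)>\Lambda R^v,$$
and let $\tau=T$ if there is none. Since $u,v<\ell$, the induction hypothesis lets us choose $\Lambda\ge\max\{1,b\}$ with $\Pr[\tau<T]\le\theta/2$.

Expanding the square gives
$$\mathbb E(w\cdot B_\tau)^2-(w\cdot B_0)^2=\mathbb E\sum_{t\le\tau}\big[2(w\cdot B_{t-1})(w\cdot a_{x_t})+(w\cdot\xi_t)^2\big].$$
We have $w\cdot a_{x_t}=0$ for $x_t\in X_v$, and $|w\cdot B_{t-1}|\le\Lambda R^u$ for $t\le\tau$. Also $|w\cdot B_\tau|\le2\Lambda R^u$ and $N_\tau(\mathcal X\setminus X_v)\le2\Lambda R^v$. Let $c_x>0$ be the second moment of $w\cdot\xi$ under $x$. Then
$$c_x\,\mathbb EN_\tau(\{x\})\le4\Lambda^2R^{2u}+4\Lambda^2R^{u+v}\le8\Lambda^2R^\ell.$$
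Markov's inequality and $\Pr[\tau<T]\le\theta/2$ show that $N_T(\{x\})$ has order $\ell$. Now sum over $x\in F_\ell$.

*Step 2: $\max_tZ_{\ell,t}$ has order $\ell$.* Choose $\Lambda\ge1$ with $\Pr[N_T(F_\ell)>\Lambda R^\ell]\le\theta/2$. For any $\Lambda'>0$, let $\tau$ be the first time at which $N_t(F_\ell)>\Lambda R^\ell$ or $Z_{\ell,t}>\Lambda'R^\ell$, and let $\tau=T$ if there is none. The vector $n_x=\mathbb EN_\tau(\{x\})$ satisfies
$$n\ge0,\qquad An\ge-b\mathbf 1,\qquad\sum_xn_x(V-\mu_x^r)\le R,\qquad\sum_{x\in F_\ell}n_x\le2\Lambda R^\ell.$$
With all right-hand sides replaced by zero, this system defines the cone generated by $P_\ell$, which is $\{0\}$ if $P_\ell=\emptyset$.

Hoffman's bound [12] states that for each matrix $M$ there is a $C$ such that every $n$ lies within distance $C\|(Mn)_+\|$ of $\{n':Mn'\le0\}$. So $n$ lies within $O(\Lambda R^\ell)$ of this cone. The linear function
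$$n'\mapsto\sum_{x\notin X_\ell}n'_x+\sum_{j\in J_\ell}(An')_j$$
vanishes on the cone, and its value at $n$ is $\mathbb EZ_{\ell,\tau}-b|J_\ell|$. Hence $\mathbb EZ_{\ell,\tau}\le C\Lambda R^\ell$, with $C$ independent of $\Lambda'$. By Markov's inequality,
$$\Pr\Big[\max_tZ_{\ell,t}>\Lambda'R^\ell\Big]\le\theta/2+C\Lambda/\Lambda'.$$
Taking $\Lambda'$ large completes the induction.

Since $X_q=\emptyset$, we have $Z_{q,T}\ge T$. Therefore $T=O(R^q)$, which is the first claim.

If $V=\max_x\mu^r_x$, then $\mathsf{OPT}_{\mathsf{LP}}=V$ and $V-\mu^r_{x_t}\ge0$ in every round. So $\bar R_T=R_T$, which gives the second claim. ∎

### B.7 Proof of Corollary 4.1

**Part (a)** follows from Theorems 4.1 and 4.2(a).

**Part (b).** Suppose the dual optimum is unique. Then the margin computed with $B/T$ in place of $\rho$ is at least $\varepsilon-b/T$, and Theorem 3.1 gives constant regret. (If $\rho=1$, the budgets never restrict play and $R_T^*=0$.)

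Otherwise, the difference of two dual optima is a nonzero element of $H_1$. Nonsingularity then puts every non-null arm in $F_2$. Since $V>0$, the null arm alone is not optimal. So $q=2$, and part (a) applies.

**Part (c).** In both examples $B=0$, the null arm has deterministic drift $\mathbf 1$, and all other arms have reward $1$. Resources come in pairs, and a non-null arm has drift $(y,-y)$. In both examples $V=1$ and $J_1=\mathcal J$, and the regret is the expected number of null pulls.

*Rate $T^{1/q}$.* Let $y\in\mathbb R^{q-1}$. For $1\le i\le q-1$, the arms $x_i^\pm$ have $y=\chi e_i\pm e_{i+1}$, where $\chi$ is a uniform random sign and $e_q=0$. The uniform mixture of $x_i^+$ and $x_i^-$ lies in $P_1$.

We claim that $X_\ell=\{x_i^\pm:i\ge\ell\}$ for $1\le\ell\le q$. This holds for $\ell=1$. If it holds for $\ell-1$, then
$$H_{\ell-1}=\{(w',w''):w_i'=w_i''\text{ for all }i\ge\ell\}.$$
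Since $E_1=\mathbb R^m$, the non-null arms in $F_\ell$ are exactly those with $i<\ell$. This proves the claim. The depth is therefore $q$, and Theorems 4.1 and 4.2(b) give $R_T^*=\Theta(T^{1/q})$.

*Rate $\log T$.* Take one pair of resources and two non-null arms, under which $y$ is a random sign with mean $\frac13$ and $-\frac13$ respectively. Then $H_\ell=\operatorname{span}\{(1,1)\}$ and $P_\ell=P_1$ for all $\ell\ge1$. So $q=\infty$ and $R_T^*=O(\log T)$.

For the lower bound, let $n=\lfloor\frac14\log_3T\rfloor$ and split time into blocks of $2n$ rounds. If a block starts after fewer than $n$ null pulls, then the first budget is below $2n$ at its start. With conditional probability at least $3^{-2n}\ge T^{-1/2}$, every non-null pull in the block has $y=-1$. In that case the block must contain a null pull.

The number of null pulls therefore stochastically dominates $\min\{n,\mathrm{Bin}(\lfloor T/(2n)\rfloor,T^{-1/2})\}$. This equals $n$ with probability tending to $1$, so $R_T^*=\Omega(\log T)$. ∎
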